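\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cost}{\mathrm{Cost}}

\title[On the Minimax Cost of Subsampling]{On the Minimax Cost of Subsampling for Dissipative Finite-Sum SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

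\begin{abstract}
We study the cost of estimating a Lipschitz expectation under the invariant measure of a stochastic differential equation on $\R^d$ whose drift is an average of $m$ terms and whose additive noise has level $\beta\le1$. The terms are Lipschitz, dissipative, bounded at the origin and of H\"older smoothness $r\ge1$, and their average has smoothness $q\ge r$. Only evaluations of the terms, made in mini-batches of size $s$, are charged. We determine the worst-case cost of mean-square accuracy $\eps^2$ for the best randomised adaptive algorithm, for all $m$, $s$, $\beta$, $d$ and all small $\eps$, up to a factor polynomial in $d$ and $\log(m/\eps)$. Up to that factor, the following holds in the Bayesian scaling $\beta=m^{-1/2}$. Subsampling lowers the cost at some accuracy $\eps\le m^{-1/2}$ if and only if $q<r+1$. In particular, under the assumptions recently used to compare Stochastic Gradient Langevin Dynamics with the Euler--Maruyama method, it helps only when $m>\eps^{-2}$. When $q=r$ and the accuracy is high, there is a critical mini-batch size that does not depend on $\eps$. Finally, for $d\ge2$, gradient drifts have a smaller cost exponent than general ones, and this exponent is attained without evaluating the potential.
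\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} replaces the drift of a Langevin sampler by an average over a small random part of the data. Each step becomes cheaper and noisier, and it has long been debated whether anything is gained at a given accuracy \cite{truecost,JPS,PSZ,MNSWZ}. The usual approach is to fix two schemes and compare bounds on their costs. Such a comparison cannot tell whether the outcome is due to subsampling or to the choice of schemes. In this paper we compare the best algorithm that subsamples with the best algorithm that does not.

We work in the setting of Majka, Nagapetyan, Szpruch, Wu and Zhuang \cite{MNSWZ}, namely
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=a(X_t)\,\mathrm{d}t+\beta\,\mathrm{d}W_t,\qquad a=\frac1m\sum_{i=1}^m b_i ,
\end{equation}
where $b_i:\R^d\to\R^d$ is the contribution of the $i$-th data point. A posterior $\pi(x)\propto\pi_0(x)\prod_i\pi(y_i|x)$ is invariant for \eqref{eq:sde} when $\beta=m^{-1/2}$ and $2b_i=\nabla\log\pi(y_i|\cdot)+m^{-1}\nabla\log\pi_0$. Other values of $\beta$ give tempered posteriors, and the $b_i$ need not be gradients. The task is to estimate $\pi(f)=\int f\,\mathrm{d}\pi$, for the invariant measure $\pi$ and a Lipschitz function $f$, with mean-square error $\eps^2$. The cost is the number of evaluations of the $b_i$.

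Suppose that the $b_i$ are Lipschitz, dissipative and bounded at the origin, that they have $r$ derivatives, and that $a$ has $q\ge r$ derivatives. We prove that the least worst-case cost with mini-batches of size $s$ is
\[
s(1+A)+\min\bigl\{\eps^{-2},\;m(1+A),\;m(1+B)\bigr\},
\]
up to a factor polynomial in $d$ and $\log(m/\eps)$. Here $A$ is an explicit power of $\beta^q/\eps$ and $B$ is an explicit power of $\beta^r/(\sqrt m\,\eps)$. The three entries of the minimum correspond to plain subsampling, to the full drift, and to subsampling with a control variate for each data point. No combination of these strategies, and no other use of the evaluations, does better.

For $\beta=m^{-1/2}$ the formula has three consequences, each valid up to the same factor.
\begin{itemize}
\item \emph{Subsampling is worth one derivative.} At accuracies finer than the width of the posterior, it can help if and only if $q<r+1$. The assumptions of \cite{MNSWZ} are the case $(r,q)=(1,2)$. There the full drift is optimal for all $m\le\eps^{-2}$, and SGLD with small mini-batches is optimal for $m\ge\eps^{-2}$.
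\item \emph{There is a critical mini-batch size.} If $q=r$ and $\eps\le m^{-(r+1)/2}$, the cost is independent of $s$ up to an explicit power of $m$, and linear in $s$ beyond it.
\item \emph{Gradient structure lowers the exponent when $d\ge2$.} The gain needs no values of the potential, and such values would give no further gain.
\end{itemize}

The upper bound uses a multilevel SGLD scheme that follows a surrogate drift and consults the data only at rare random times. For gradient drifts we instead recover the potential by integrating along a tree whose long edges are sampled much more densely than its short ones. The lower bound uses data that are individually rough but cancel in the average, so that the cancellation is only revealed by reading a fixed fraction of the data near each point.

\subsection*{Comparison to earlier work}

The costs in \cite{truecost,MNSWZ} come from sufficient choices of parameters for particular schemes, so they are upper bounds. The analysis of \cite{MNSWZ} finds SGLD cheaper than the Euler--Maruyama (EM) method once $m>\eps^{-1}$, for $s\ll m$. Our results do not contradict this, but they show that in the range $\eps^{-1}<m<\eps^{-2}$ the advantage disappears when both sides are optimised. Sharper bias bounds for SGLD are in \cite{PW}. Cheaper estimators have been built from control variates \cite{truecost,BFFN,Cornish} and from multilevel couplings \cite{GMSVZ,CLPW}. Our scheme uses both ideas.

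The lower bounds of \cite{JPS,PSZ} concern families of subsampling Markov chains. Whether pre-computation can rescue subsampling is raised in \cite[Section 4]{PSZ}. We answer this question in the worst case over our classes, for pre-computation that is based on drift evaluations and charged for them. The oracle bounds of \cite{CCDR,OW} concern the generation of a sample from noisy gradients. We know of no earlier matching bounds for expectations that are joint in $m$, $s$ and $\eps$.

Two of our tools are classical in information-based complexity and go back to Bakhvalov \cite{Bakhvalov}: subtracting an interpolant before applying Monte Carlo, and proving lower bounds with randomly signed bumps. Petras and Ritter \cite{PR} studied the complexity of parabolic problems with a single unknown drift, and Heinrich and Sindambiwe \cite{HS} that of integrals depending on a parameter. What is new here is the treatment of finite sums with two smoothness indices, the dependence on $s$ and $\beta$, and the tree construction for gradient drifts.

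\subsection*{Paper structure}
Section \ref{sec:main} gives the assumptions, the cost model and the two main theorems. Section \ref{sec:regimes} specialises them to posteriors. Section \ref{sec:proofs} develops the algorithms and the hard instances and proves the theorems. Auxiliary proofs are collected in Appendices \ref{app:upper} and \ref{app:lower}.

\section{Main results}\label{sec:main}

\subsection{Preliminaries and assumptions}

Fix real numbers $0<K<L\le M$ and $1\le r\le q$. The letters $c$ and $C$ denote positive constants that depend only on these five numbers. In particular, they do not depend on $d$. For $k\ge1$ and $g:\R^d\to\R^d$, put $p=\lceil k\rceil-1$ and
\[
[g]_k=\max_{|\nu|=p}\ \sup_{x\ne y}\frac{|\partial^\nu g(x)-\partial^\nu g(y)|}{|x-y|^{k-p}} .
\]

\begin{assumption}[Lipschitz continuity and dissipativity]\label{ass:1}
For every $i$ we have $|b_i(0)|\le M$ and, for all $x,y\in\R^d$,
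\[
|b_i(x)-b_i(y)|\le L|x-y|,\qquad \langle x-y,b_i(x)-b_i(y)\rangle\le-K|x-y|^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:2}
We have $[b_i]_r\le M$ for every $i$, and $[a]_q\le M$.
\end{assumption}

The \emph{general class} consists of all $(b_1,\dots,b_m)$ satisfying both assumptions. The \emph{gradient class} is the subclass in which every $b_i$ is a gradient. In either case \eqref{eq:sde} has a unique invariant probability measure $\pi$, to which its solutions converge; see e.g.\ \cite{MNSWZ}.

\begin{remark}
In \cite{MNSWZ} the terms are Lipschitz and dissipative, only their average has bounded second derivatives, and the constants depend on $d$ and on $\max_i|b_i(0)|$. This is the case $(r,q)=(1,2)$. Our hard instances are infinitely differentiable, so they also lie in the class of \cite{MNSWZ}. Our upper bound uses dissipativity only for $a$.
\end{remark}

\subsection{Algorithms and their cost}

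Let $1\le s\le m$. A \emph{query} consists of a point $x\in\R^d$ and a set of $s$ indices. It returns $b_i(x)$ for each of these indices, and it costs $s$. An algorithm is a measurable randomised procedure that makes queries adaptively and returns a number $\widehat\pi(f)$. It knows $f$ and all the parameters, but not the $b_i$. As in \cite{truecost,MNSWZ}, nothing other than the evaluations of the $b_i$ is charged.

For a given class and a $1$-Lipschitz $f$, consider the algorithms with
\[
\E|\widehat\pi(f)-\pi(f)|^2\le\eps^2\quad\text{for every member of the class,}
\]
and take the infimum of their worst-case expected costs. We write $\Cost(s,\eps)$ for the supremum of this quantity over $f$. The case $s=1$ places no restriction on how the data are accessed. The case $s=m$ describes the methods that always evaluate the full drift.

\subsection{Results on computational cost}

For $k\ge1$ define
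\[
\alpha_k=\begin{cases}(k+1)/d&\text{for the gradient class with }d\ge2,\\ k/d&\text{otherwise,}\end{cases}
\qquad \gamma_k=\frac{2}{1+2\alpha_k}.
\]
Put $\Lambda=\log(m/\eps)$ and
\[
A=\Bigl(\frac{\beta^q}{\eps}\Bigr)^{\gamma_q},\qquad B=\Bigl(\frac{\beta^r}{\sqrt m\,\eps}\Bigr)^{\gamma_r},
\]
\begin{equation}\label{eq:C}
\cC(s,\eps)=s(1+A)+\min\bigl\{\eps^{-2},\;m(1+A),\;m(1+B)\bigr\}.
\end{equation}
Both theorems below hold for either class, for all $d,m\ge1$, $1\le s\le m$ and $0<\beta\le1$, and for all $0<\eps\le\eps_0$. Here $\eps_0\le1/3$ is a positive absolute constant.

\begin{theorem}[Achievable cost]\label{thm:upper}
Under Assumptions \ref{ass:1} and \ref{ass:2},
\[
\Cost(s,\eps)\le C\,(d\Lambda)^{C}\,\cC(s,\eps).
\]
The queries of the algorithm do not depend on $f$.
\end{theorem}

\begin{theorem}[Necessary cost]\label{thm:lower}
Under Assumptions \ref{ass:1} and \ref{ass:2},
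\[
\Cost(s,\eps)\ge c\,\min(d,\Lambda)^{-C}\,\cC(s,\eps).
\]
This bound holds already for $f(x)=x_1$. For the gradient class with $d\ge2$, it remains true if each query also returns the values of the potentials of the queried terms.
\end{theorem}

Both proofs are completed in Section \ref{sec:final}.

\begin{remark}[Interpretation of the formula]
The quantity $1+A$ is the number of distinct points at which the drift has to be examined, and each point costs at least $s$. The minimum in \eqref{eq:C} is the number of evaluations needed to account for the differences between the data points. In particular, $\cC(m,\eps)\asymp m(1+A)$ is the cost without subsampling. If $d\ge\Lambda$, then $\gamma_q$ and $\gamma_r$ can be replaced by $2$ at the price of a constant factor in $\cC$, and the two classes have the same order of $\cC$.
\end{remark}

\begin{remark}[Observables of polynomial growth]
Theorem \ref{thm:upper} extends to functions with $|f(x)-f(y)|\le(1+|x|+|y|)^p|x-y|$, with $C$ depending also on $p$. Indeed, compose $f$ with the projection onto the ball of radius $C\sqrt{d\Lambda}$. By Lemma \ref{lem:exact} below this changes $\pi(f)$ by at most $\eps$, and the new Lipschitz constant is at most $C(d\Lambda)^{p/2}$. This covers $f(x)=x^2$, which is treated numerically in \cite{MNSWZ}.
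\end{remark}

\begin{remark}[What is not claimed]
We do not determine the logarithmic factors, or whether the polynomial factor in $d$ is necessary. We do not bound arithmetic or memory, and our algorithm stores the values that it interpolates. The lower bound is a worst-case statement. It does not exclude savings for special models, such as those with sufficient statistics.
\end{remark}

\section{The cost regimes for Bayesian posteriors}\label{sec:regimes}

In this section $\beta=m^{-1/2}$, and $\asymp$ denotes equality up to absolute constants. By Theorems \ref{thm:upper} and \ref{thm:lower}, each statement about $\cC$ holds for $\Cost$ up to a factor $C(d\Lambda)^C$.

\begin{corollary}[When subsampling helps]\label{cor:main}
If $m\ge\eps^{-2}$, then $\cC(s,\eps)\asymp s+\eps^{-2}$. If $m\le\eps^{-2}$, the following hold.
\begin{enumerate}
\item[(i)] If $q\ge r+1$, then $\cC(s,\eps)\asymp m(1+A)$ for every $s$.
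\item[(ii)] If $q<r+1$ and $\eps=m^{-(r+1)/2}$, then
\[
\cC(1,\eps)\asymp m,\qquad \cC(m,\eps)\asymp m^{1+(r+1-q)\gamma_q/2}.
\]
\item[(iii)] If $q=r$ and $\eps\le m^{-(r+1)/2}$, then
\[
\cC(s,\eps)\asymp(s+s_*)A,\qquad s_*=m^{1-\gamma_r/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $A=(m^{-q/2}/\eps)^{\gamma_q}$ and $B=(m^{-(r+1)/2}/\eps)^{\gamma_r}$, with $\gamma_q\le\gamma_r<2$. If $m\ge\eps^{-2}$, then $A\le1$ and the minimum in \eqref{eq:C} is $\eps^{-2}$. Otherwise $A\le(m\eps^2)^{-1}$, so $m(1+A)\le2\eps^{-2}$ and the entry $\eps^{-2}$ can be dropped. In case (i), $A\le\max(1,B)$. In case (ii), $B=1$ and $1\le A=m^{(r+1-q)\gamma_q/2}\le m$. In case (iii), $B=Am^{-\gamma_r/2}\ge1$.
\end{proof}

The threshold $q=r+1$ has a simple explanation. Given a number of passes through the data, evaluating different terms at different points reduces the Monte Carlo error by the factor $m^{-1/2}$. One more derivative of $a$ reduces the interpolation error by at least the width of the posterior, which is also $m^{-1/2}$. But that derivative can only be exploited fully when all the terms are evaluated at the same point.

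For $(r,q)=(1,2)$, Corollary \ref{cor:main} gives the table below. The first two columns of costs are the bounds of \cite{MNSWZ}, for $s\le\min(m,\eps^{-1})/2$. The dimension is fixed and logarithms are omitted. The exponent $\gamma_2$ equals $2d/(d+4)$ for general drifts, and $2d/(d+6)$ for gradient drifts with $d\ge2$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Regime & EM & SGLD & $\Cost(m,\eps)$ & $\Cost(1,\eps)$\\
\midrule
$m\le\eps^{-1}$ & $\eps^{-3}$ & $\eps^{-4}/m$ & $m(m\eps)^{-\gamma_2}$ & $m(m\eps)^{-\gamma_2}$\\
$\eps^{-1}\le m\le\eps^{-2}$ & $\eps^{-3}$ & $\eps^{-4}/m$ & $m$ & $m$\\
$m\ge\eps^{-2}$ & $m/\eps$ & $\eps^{-2}$ & $m$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

Thus the scale $m\asymp\eps^{-1}$ found in \cite{MNSWZ} is a transition of the problem itself. It is the point at which polylogarithmically many passes through the data stop being enough. The transition in the value of subsampling is at $m\asymp\eps^{-2}$.

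\section{Theoretical analysis and proofs}\label{sec:proofs}

We write $P$ for a quantity of the form $C(d\Lambda)^C$, which may change from line to line. The \emph{error} of an estimator is its root-mean-square error, and $\mathcal W_2$ is the quadratic Wasserstein distance.

\subsection{Properties of the exact solution and reduction to unit scale}

The next two lemmas are standard, and they are proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:exact}
Let $a$ be Lipschitz and $K$-dissipative. Then $a$ has a unique zero $x^*$, we have $|x^*|\le|a(0)|/K$, and
\[
\int|x-x^*|^2\,\mathrm d\pi\le\frac{d\beta^2}{2K},\qquad
\int\exp\Bigl(\frac{K|x-x^*|^2}{2\beta^2}\Bigr)\mathrm d\pi\le2^{d/2}.
\]
If $a^\circ$ is Lipschitz and $K^\circ$-dissipative, with invariant measure $\pi^\circ$ for the same $\beta$, then $\mathcal W_2(\pi,\pi^\circ)\le\|a-a^\circ\|_{L^2(\pi)}/K^\circ$.
\end{lemma}

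\begin{lemma}\label{lem:locate}
At cost $P(s+\min(m,\eps^{-2}))$ one can find $\widehat x$ with $|\widehat x|\le M/K$ and $\P(|\widehat x-x^*|>\eps)\le\eps^2$.
\end{lemma}

Suppose that $\eps<\beta$ and $|\widehat x-x^*|\le\eps$. Substitute $x=\widehat x+\beta z$, and replace $b_i$ and $f$ by
\[
\beta^{-1}b_i(\widehat x+\beta z)\qquad\text{and}\qquad\beta^{-1}\bigl(f(\widehat x+\beta z)-f(\widehat x)\bigr).
\]
We keep the old names for the new objects and call the result the \emph{unit-scale problem}. Its noise level is $1$, the constants $K$ and $L$ are unchanged, and the zero of $a$ lies in the unit ball. The function $f$ is $1$-Lipschitz with $f(0)=0$, the required error is $\delta=\eps/\beta\in[\eps,1)$, and
\begin{equation}\label{eq:scaled}
[b_i]_r\le M\beta^{r-1},\qquad [a]_q\le M\beta^{q-1},\qquad |b_i(0)|\le C/\beta .
\end{equation}
Let $\cB$ be the closed ball of radius $R=C\sqrt{d\Lambda}\ge1$ about the origin. By Lemma \ref{lem:exact}, we can choose the constant so that
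\begin{equation}\label{eq:tail}
\int_{|z|>R}|z|^2\,\mathrm d\pi\le\delta^2 .
\end{equation}
Sections \ref{sec:ml} and \ref{sec:grad} concern the unit-scale problem. Repeated draws from a randomised estimator always use fresh randomness.

\subsection{Analysis of multilevel SGLD with a surrogate drift}\label{sec:ml}

The following result is a variant of the multilevel method of \cite{GMSVZ}. The step size is the same on all levels, and the levels differ only in how often the data are consulted. As a result, the surrogate needs no regularity.

\begin{proposition}\label{prop:ml}
Let $\widetilde a:\cB\to\R^d$ be known and measurable, and let $0<\sigma\le P/\beta$. Suppose that for each $z\in\cB$ we can draw $\widehat a(z)$ with
\[
\E\,\widehat a(z)=a(z),\qquad \E|\widehat a(z)-\widetilde a(z)|^2\le\sigma^2 .
\]
Then $\pi(f)$ can be estimated with error $P\delta$ from $P(1+\sigma^2/\delta^2)$ draws on average.
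\end{proposition}

\begin{proof}
Let $\Pi$ be the projection onto $\cB$, let $\lambda=K/2+L^2/(2K)$, and put
\[
a^\circ(z)=a(\Pi z)-\lambda(z-\Pi z).
\]
This drift is Lipschitz with constant $L^\circ=L+\lambda$. Given $z$ and $z'$, put $u=\Pi z-\Pi z'$ and $w=z-z'-u$. Then $\langle u,w\rangle\ge0$, because $\cB$ is convex, and so
\[
\langle z-z',a^\circ(z)-a^\circ(z')\rangle\le-K|u|^2+L|u||w|-\lambda|w|^2\le-\tfrac K4|z-z'|^2 .
\]
Hence $a^\circ$ is dissipative with $K^\circ=K/4$. Since $|a-a^\circ|\le L^\circ|z-\Pi z|$, Lemma \ref{lem:exact} and \eqref{eq:tail} give $\mathcal W_2(\pi,\pi^\circ)\le C\delta$.

Let $\ell_*$ be the least integer with $2^{\ell_*}\ge1+\sigma^2/\delta^2$, so that $\ell_*\le P$. Choose $h\le\min(\delta^2,2^{-\ell_*},K^\circ/(L^\circ)^2)$. The map $z\mapsto z+ha^\circ(z)$ then contracts squared distances by the factor $1-K^\circ h$. Consider the EM chain
\[
\theta_{j+1}=\theta_j+ha^\circ(\theta_j)+\sqrt h\,Z_{j+1},\qquad\theta_0=0,
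\]
with independent standard Gaussian vectors $Z_j$. Couple it synchronously with the stationary diffusion $X^\circ$ with drift $a^\circ$. The local defect $\int_{jh}^{(j+1)h}(a^\circ(X^\circ_t)-a^\circ(X^\circ_{jh}))\,\mathrm dt$ has $L^2$ norm at most $Ch^{3/2}\sqrt d$. Therefore
\[
\|\theta_j-X^\circ_{jh}\|_{L^2}\le C\sqrt d\,\bigl(e^{-K^\circ jh/2}+\sqrt h\bigr),
\]
which is at most $P\delta$ for $j=j_*=\lceil C\Lambda/h\rceil$.

For $0\le\ell\le\ell_*$, define $Y^\ell$ by the same recursion and the same $Z_j$, with $a^\circ(z)$ replaced by
\begin{equation}\label{eq:level}
\widetilde a(\Pi z)-\lambda(z-\Pi z)+\frac{\chi}{2^\ell h}\bigl(\widehat a(\Pi z)-\widetilde a(\Pi z)\bigr).
\end{equation}
Here $\chi$ is a fresh Bernoulli variable with mean $2^\ell h$, and a draw is made only if $\chi=1$. The vector \eqref{eq:level} has mean $a^\circ(z)$ and variance at most $\sigma^2/(2^\ell h)$. Consequently,
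\[
\E|Y^\ell_{j+1}-\theta_{j+1}|^2\le(1-K^\circ h)\,\E|Y^\ell_j-\theta_j|^2+2^{-\ell}h\sigma^2 .
\]
Define $Y^{-1}$ by omitting the last term of \eqref{eq:level}. Since $|a-\widetilde a|\le\sigma$ on $\cB$, we have $|Y^{-1}_j-\theta_j|\le2\sigma/K^\circ$. Hence
\[
\E|Y^\ell_j-\theta_j|^2\le C2^{-\ell}\sigma^2\qquad\text{for all }j\text{ and }-1\le\ell\le\ell_* .
\]

In particular, $|\E f(Y^{\ell_*}_{j_*})-\pi(f)|\le P\delta$. We estimate $\E f(Y^{-1}_{j_*})$ with error $\delta$ by independent simulations, which need no draws. For each $\ell\ge0$ we estimate $\E[f(Y^\ell_{j_*})-f(Y^{\ell-1}_{j_*})]$ from $2^{\ell_*-\ell}$ independent coupled pairs. Each level contributes variance at most $C2^{-\ell_*}\sigma^2\le C\delta^2$, and it uses at most $C\Lambda2^{\ell_*}$ draws on average. Summing over the levels proves the claim.
\end{proof}

Our surrogates come from interpolation. By an \emph{interpolation rule} we mean an operator $Tg(z)=\sum_y w_y(z)g(y)$ with finitely many nodes $y$ and measurable scalar weights satisfying $\sum_y|w_y(z)|\le P$. Let $\cB'$ be the closed ball of radius $(q+1)R$. The next lemma is proved in Appendix \ref{app:upper}.

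\begin{lemma}\label{lem:interp}
Let $k\in\{r,q\}$ and $n\ge1$. There is an interpolation rule $T_{n,k}$ on $\cB$, with at most $Pn$ nodes, all in $\cB'$, such that
\[
\sup_{\cB}|g-T_{n,k}g|\le P\,[g]_k\,n^{-k/d}.
\]
There is also a rule $T'_{n,k}$ on $\cB'$ with the same bounds on the number of nodes and on the error.
\end{lemma}

\subsection{Analysis of gradient drifts}\label{sec:grad}

Suppose that $a=\nabla F$ with $F(0)=0$, so that $\pi\propto e^{2F}$. From $n$ values of $F$ one could interpolate it with error of order $n^{-(q+1)/d}$. We only have gradients, and integrating $T_{n,q}a$ along rays only guarantees the order $n^{-q/d}$. To recover the missing factor, we make the integration paths share their long segments.

Put $\rho_\ell=2^{-\ell}R$ and $\cN_0=\{0\}$. For $\ell\ge1$, fix a $\rho_\ell$-net $\cN_\ell\subset\cB$ of $\cB$ with at most $(3\cdot2^\ell)^d$ points. Join each point of $\cN_\ell$ to a nearest point of $\cN_{\ell-1}$, and call this segment a \emph{leg of level $\ell$}. Given $n\ge1$, let $J=J(n)$ be the largest integer $J\ge0$ with $3\cdot2^J\le n^{1/d}$, or $J=0$ if there is none. Then
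\begin{equation}\label{eq:rhoJ}
\rho_J\le6Rn^{-1/d}.
\end{equation}
Join each $z\in\cB$ to a nearest point of $\cN_J$ by a leg of level $J+1$, breaking ties in a fixed order. Every $z\in\cB$ is now connected to the origin by a path with one leg of each level $1,\dots,J+1$. A leg of level $\ell$ has length at most $\rho_{\ell-1}$.

\begin{lemma}\label{lem:tree}
Let $d\ge2$, $k\in\{r,q\}$ and $1\le n\le2\eps^{-2}$. For every leg $e$, of level $\ell$ say, there is an interpolation rule $T^e_{n,k}$ on $e$ such that
\[
\rho_{\ell-1}\,\sup_e|g-T^e_{n,k}g|\le P\,[g]_k\,n^{-(k+1)/d}.
\]
If $\ell\le J$, its nodes lie on $e$. If $\ell=J+1$, then $T^e_{n,k}=T_{n,k}$. Together the rules use at most $Pn$ nodes.
\end{lemma}

\begin{proof}
For $\ell=J+1$, use Lemma \ref{lem:interp} and \eqref{eq:rhoJ}. For $\ell\le J$, divide $e$ into $2^{(J-\ell)d}$ equal pieces, and use Lagrange interpolation at $\lceil k\rceil$ equally spaced nodes on each piece. Each level then needs at most $\lceil k\rceil(3\cdot2^J)^d\le Cn$ nodes, and $J\le C\Lambda$. The restriction of $g$ to a line has seminorm of order $k$ at most $d^{k/2}[g]_k$. Hence
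\[
\rho_{\ell-1}\sup_e|g-T^e_{n,k}g|\le P[g]_k\,\rho_{\ell-1}^{k+1}\,2^{-(J-\ell)dk}
=P[g]_k\,(2\rho_J)^{k+1}\,2^{(J-\ell)(k+1-dk)} .
\]
The last factor is at most $1$, because $d\ge2$ and $k\ge1$. We conclude by \eqref{eq:rhoJ}.
\end{proof}

We convert estimates of the potential into estimates of $\pi(f)$ with a randomly truncated exponential series, a device that goes back at least to \cite{BK}.

\begin{proposition}\label{prop:weight}
Let $\widetilde F$ be a known bounded measurable function on $\cB$, and let $0<\sigma\le1/8$. Suppose that for each $z\in\cB$ we can draw $\widehat H(z)$ with
\[
\E\,\widehat H(z)=H(z):=F(z)-\widetilde F(z),\qquad\E\,\widehat H(z)^2\le\sigma^2 .
\]
Then $\pi(f)$ can be estimated with error $P\delta$ from $2\lceil\sigma^2/\delta^2\rceil$ draws on average.
\end{proposition}

\begin{proof}
Let $\widetilde\pi$ be the probability measure on $\cB$ with density proportional to $e^{2\widetilde F}$. By \eqref{eq:tail}, $\pi(f)$ is within $2\delta$ of $\widetilde\pi(fe^{2H})/\widetilde\pi(e^{2H})$. This ratio has modulus at most $R$, and its denominator is at least $e^{-1/4}$.

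Let $G$ be independent of the draws, with $\P(G\ge j)=2^{1-j}$ for $j\ge1$. Then $\E G=2$. Put
\[
U(z)=\sum_{j=1}^G\frac{2^{j-1}}{j!}\prod_{l=1}^j2\widehat H_l(z),
\]
where the $\widehat H_l(z)$ are independent draws. Then $\E U(z)=e^{2H(z)}-1$ and
\[
\|U(z)\|_{L^2}\le\sum_{j\ge1}2^{(j-1)/2}\frac{(2\sigma)^j}{j!}\le3\sigma .
\]
Take $N=\lceil\sigma^2/\delta^2\rceil$ independent points $z_l\sim\widetilde\pi$, and return
\[
\frac{\widetilde\pi(f)+N^{-1}\sum_lf(z_l)U(z_l)}{\max\{1/2,\;1+N^{-1}\sum_lU(z_l)\}} .
\]
Neither $\widetilde\pi(f)$ nor the points $z_l$ require draws. The numerator has error at most $3R\delta$, and the denominator has error at most $3\delta$. The ratio therefore has error at most $12R\delta$.
\end{proof}

\subsection{Hard instances}

The lower bound rests on two lemmas, which are proved in Appendix \ref{app:lower}. The first reduces the estimation of the mean to that of a monotone function of finitely many coefficients. From now on $\lambda=(K+L)/2$.

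\begin{lemma}\label{lem:bumps}
Fix either class and an integer $n_0\ge1$. There are an integer $n\in(n_0/2,n_0]$, smooth vector fields $\psi_1,\dots,\psi_n$ with disjoint supports, and numbers $\tau_r\ge\tau_q>0$ and $\omega>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\bar t_j=m^{-1}\sum_it_{ij}$. If all $|t_{ij}|\le\tau_r$ and all $|\bar t_j|\le\tau_q$, then
\[
b_i(x)=-\lambda x+\beta\sum_{j=1}^nt_{ij}\psi_j(x/\beta),\qquad1\le i\le m,
\]
defines a member of the class.
\item[(ii)] Raising one coordinate of $\bar t\in[-\tau_q,\tau_q]^n$ by $u$, within this cube, raises $\pi(x_1)$ by at least $\omega u$.
\item[(iii)] $\sqrt n\,\omega\tau_k\ge c\,d^{-q-2}\beta^kn_0^{-1/2-\alpha_k}$ for $k\in\{r,q\}$.
\end{enumerate}
For the gradient class with $d\ge2$, the $\psi_j$ have potentials with disjoint supports.
\end{lemma}

Part (a) of the next lemma is Bakhvalov's argument. In part (b), each sign is hidden in a column whose sum is prescribed. This constraint is what allows the average to be smoother than the terms.

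\begin{lemma}\label{lem:info}
Let $\zeta$ be uniform on $\{-1,1\}^n$. Suppose that $\Phi:\{-1,1\}^n\to\R$ increases by at least $2\Delta$ whenever one coordinate changes from $-1$ to $1$. There is an absolute constant $c_0\in(0,1/2]$ such that, in each of the following cases, every randomised adaptive estimator of $\Phi(\zeta)$ has mean-square error at least $c_0n\Delta^2$.
\begin{enumerate}
\item[(a)] The estimator reads at most $n/2$ coordinates of $\zeta$ on average.
\item[(b)] Let $\kappa\equiv m\pmod2$ with $\sqrt m\le\kappa\le m/4$. Given $\zeta$, let the columns of $(\eta_{ij})\in\{-1,1\}^{m\times n}$ be independent and uniform subject to $\sum_i\eta_{ij}=\kappa\zeta_j$. The estimator has access only to $(\eta_{ij})$, and it reads at most $c_0nm^2/\kappa^2$ entries on average.
\end{enumerate}
\end{lemma}

\subsection{Proofs for the cost results}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
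Since $\cC(s,\eps/t)\le t^2\cC(s,\eps)$ for $t\ge1$, it suffices to reach error $P\eps$ at cost $P\,\cC(s,\eps)$. We then apply that result with $\eps$ divided by a sufficiently large $P$.

By Lemma \ref{lem:exact}, $|\pi(f)-f(0)|\le C\sqrt d$. We project the output onto this interval, so events of probability $2\eps^2$ can be ignored in the error analysis. The cost bounds below hold on those events too.

First compute $\widehat x$ by Lemma \ref{lem:locate}, at cost at most $P\,\cC(s,\eps)$. If $\eps\ge\beta$, then $f(\widehat x)$ has error $P\eps$ by Lemma \ref{lem:exact}. Otherwise we pass to the unit-scale problem.

\medskip\noindent\textbf{Three drift estimators.}
Given known functions $g_i$ and independent uniform indices $I_1,\dots,I_s$, one query suffices to compute
\begin{equation}\label{eq:cv}
\widehat a(z)=\frac1m\sum_{i=1}^mg_i(z)+\frac1s\sum_{l=1}^s\bigl(b_{I_l}(z)-g_{I_l}(z)\bigr).
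\end{equation}
This estimator is unbiased for $a(z)$. If $\max_i|b_i(z)-g_i(z)|\le u$, its variance is at most $u^2/s$. Moreover, apply Hoeffding's inequality to each coordinate and take a union bound. For any prescribed list of $P\eps^{-2}$ draws, with probability at least $1-\eps^2$ each of them satisfies
\begin{equation}\label{eq:hoeff}
|\widehat a(z)-a(z)|\le Pu/\sqrt s ,
\end{equation}
with its own value of $u$.

Put $n=\lceil A\rceil$ and $n_1=\lceil B\rceil$. Both are at most $2\eps^{-2}$. We use one of the following estimators on $\cB'$, and we attach a number $v$ to each.
\begin{enumerate}
\item[(F)] The full drift $\widehat a=a$. A draw costs at most $s'=2m$. Put $v=0$.
\item[(S)] Formula \eqref{eq:cv} with $g_i=0$. A draw costs $s'=s$. Put $v=\beta^{-1}s^{-1/2}$.
\item[(V)] Formula \eqref{eq:cv} with $g_i=T'_{n_1,r}b_i$. Computing the $g_i$ costs $Pmn_1$, and a draw costs $s'=s$. Put $v=\beta^{r-1}n_1^{-\alpha_r}s^{-1/2}$. We use (V) only if $B\le A$.
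\end{enumerate}
We claim that with each of them, error $P\delta$ can be reached with
\begin{equation}\label{eq:draws}
P\,(1+A+v^2/\delta^2)
\end{equation}
draws on average. This implies the theorem. For (F) the cost is $Pm(1+A)$. For (S) we have $s'v^2/\delta^2=\eps^{-2}$, so the cost is $P(s(1+A)+\eps^{-2})$. For (V) we have
\[
s'v^2/\delta^2=mB^{1+2\alpha_r}n_1^{-2\alpha_r}\le mB,
\]
so the cost is $P(s(1+A)+m(1+B))$. We choose the estimator that corresponds to the minimum in \eqref{eq:C}.

To prove the claim, put
\[
\sigma=P\,(\beta^{q-1}n^{-\alpha_q}+v)
\]
with a sufficiently large $P$. Since $\beta^{2(q-1)}/\delta^2=A^{1+2\alpha_q}$, we have
\begin{equation}\label{eq:sigma}
\sigma^2/\delta^2\le P\,(A+v^2/\delta^2).
\end{equation}

\medskip\noindent\textbf{Case 1: the general class, or $d=1$.}
By \eqref{eq:scaled} and Lemma \ref{lem:interp}, both (S) and (V) have $u/\sqrt s\le Pv$ on $\cB'$. Make one draw at each of the $Pn$ nodes of $T_{n,q}$, and let $\widetilde a$ be the result of applying $T_{n,q}$ to these values. On the event \eqref{eq:hoeff}, Lemma \ref{lem:interp} gives $\sup_\cB|\widetilde a-a|\le\sigma/2$. A fresh draw has variance at most $\sigma^2/4$. Conditionally on $\widetilde a$, we apply Proposition \ref{prop:ml}, and \eqref{eq:sigma} gives \eqref{eq:draws}.

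\medskip\noindent\textbf{Case 2: the gradient class with $d\ge2$, and $\sigma>1/8$.}
All three estimators satisfy $\E|\widehat a(z)|^2\le P(1+v^2)$ on $\cB$. For (V) this holds because $|a|\le P$ and $|b_i-g_i|\le P$ there. Proposition \ref{prop:ml} with $\widetilde a=0$ needs $P(1+v^2)/\delta^2\le P\sigma^2/\delta^2$ draws, and \eqref{eq:sigma} again gives \eqref{eq:draws}.

\medskip\noindent\textbf{Case 3: the gradient class with $d\ge2$, and $\sigma\le1/8$.}
We use the legs of Section \ref{sec:grad} with $J=J(n)$. For (V) we have $n_1\le n$, and so $J(n_1)\le J$. We refine (V) by taking $g_i=T^e_{n_1,r}b_i$ for the draws made for a leg $e$ of level $\ell\le J(n_1)$. By Lemma \ref{lem:tree}, computing all the $g_i$ still costs $Pmn_1$.

For a draw of (S) or (V) made for a leg of level $\ell$, either on the leg or at one of its nodes, we can take
\begin{equation}\label{eq:legnoise}
u/\sqrt s\le Pv/\rho_{\ell-1}.
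\end{equation}
For (S), this holds because $\rho_{\ell-1}\le R$. For (V) and $\ell\le J(n_1)$, it is Lemma \ref{lem:tree}, since the nodes lie on the leg. For (V) and $\ell>J(n_1)$, Lemma \ref{lem:interp} gives $u\le P\beta^{r-1}n_1^{-r/d}$, while $\rho_{\ell-1}\le6Rn_1^{-1/d}$ by \eqref{eq:rhoJ}.

Make one draw at each of the $Pn$ nodes of the rules $T^e_{n,q}$. All legs of level $J+1$ share the same draws. Let $\widetilde a_e$ be the result of applying $T^e_{n,q}$ to these values. On the event \eqref{eq:hoeff}, Lemma \ref{lem:tree} and \eqref{eq:legnoise} give, for every leg,
\begin{equation}\label{eq:legerror}
\rho_{\ell-1}\sup_e|a-\widetilde a_e|\le P\,(\beta^{q-1}n^{-\alpha_q}+v).
\end{equation}
For $z\in\cB$, sum over the legs of the path from $0$ to $z$ and define
\[
\widetilde F(z)=\sum_e\int_e\langle\widetilde a_e(y),\mathrm dy\rangle,\qquad
\widehat H(z)=\sum_e\bigl\langle\widehat a(y_e)-\widetilde a_e(y_e),\vec e\,\bigr\rangle .
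\]
Here $\vec e$ is the displacement along $e$, and $y_e$ is a fresh uniform point of $e$. Since $a=\nabla F$, we have $\E\widehat H(z)=F(z)-\widetilde F(z)$. There are $J+1\le P$ legs, so \eqref{eq:legnoise} and \eqref{eq:legerror} give $\E\widehat H(z)^2\le\sigma^2$. One value of $\widehat H$ needs $J+1$ draws of $\widehat a$. Proposition \ref{prop:weight} and \eqref{eq:sigma} now give \eqref{eq:draws}.

In every case, the function $f$ enters only the final averages.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\eps_0=\sqrt{c_0}/12$. Consider an algorithm for $f(x)=x_1$ with mean-square error at most $\eps^2$ and expected cost at most $N$ throughout the class. The same bounds hold when the instance is random.

\medskip\noindent\textbf{Step 1: unknown shifts.}
The drifts $b_i(x)=-\lambda x+M\eta_ie_1$ with $\eta_i=\pm1$ belong to both classes. For them, $\pi(x_1)=(M/\lambda)\,m^{-1}\sum_i\eta_i$, and $M/\lambda\ge1$. Taking all the $\eta_i$ equal, Lemma \ref{lem:info}(a) with $n=1$ gives
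\begin{equation}\label{eq:l0}
N\ge s/2 .
\end{equation}
Now let $m\ge144$. Let $\kappa$ be the least integer with $\kappa\equiv m\pmod2$ that exceeds $\max(\sqrt m,m\eps/\sqrt{c_0})$. It is at most three times this maximum, and hence at most $m/4$. Lemma \ref{lem:info}(b) with $n=1$ and $\Delta=\kappa/m$ gives
\begin{equation}\label{eq:l1}
N\ge c_0m^2/\kappa^2\ge c\min(m,\eps^{-2}).
\end{equation}

\medskip\noindent\textbf{Step 2: identical terms.}
Put $D=Cd^{2q+4}$ with a large constant $C$, and suppose that $A\ge D$. Apply Lemma \ref{lem:bumps} with $n_0=\lfloor A/D\rfloor$ and $t_{ij}=\tau_q\zeta_j$. Since the supports are disjoint, each query can be answered by reading one coordinate of $\zeta$. With $\Delta=\omega\tau_q$, property (iii) gives
\[
\sqrt n\,\Delta\ge c\,d^{-q-2}\,\eps\,(A/n_0)^{1/2+\alpha_q}\ge c\,d^{-q-2}\sqrt D\,\eps>\eps/\sqrt{c_0}.
\]
By Lemma \ref{lem:info}(a), the algorithm makes more than $n/2$ queries on average. Together with \eqref{eq:l0}, which covers the case $A<D$, this proves
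\begin{equation}\label{eq:l2}
N\ge c\,s(1+A)/D .
\end{equation}
If $m<144$, it follows already that $N\ge c\,\cC(s,\eps)/D$.

\medskip\noindent\textbf{Step 3: rough terms with a smooth average.}
Let $m\ge144$, and suppose that $\min(A,B)\ge D$. Choose $\kappa\equiv m\pmod2$ in $[\sqrt m,3\sqrt m]$. Apply Lemma \ref{lem:bumps} with
\[
n_0=\lfloor\min(A,B)/D\rfloor,\qquad t_{ij}=\tau\eta_{ij},\qquad\tau=\min(\tau_r,m\tau_q/\kappa),
\]
where $(\eta_{ij})$ is as in Lemma \ref{lem:info}(b). Then $\bar t_j=\tau\kappa\zeta_j/m$, so the instance always lies in the class. Each query can be answered by reading $s$ entries of $(\eta_{ij})$. We have $\Delta=\omega\tau\kappa/m\ge\omega\min(\tau_r/\sqrt m,\tau_q)$, and property (iii) gives
\[
\sqrt n\,\Delta\ge c\,d^{-q-2}\,\eps\,\min\bigl\{(B/n_0)^{1/2+\alpha_r},(A/n_0)^{1/2+\alpha_q}\bigr\}>\eps/\sqrt{c_0}.
\]
Lemma \ref{lem:info}(b) yields $N\ge c_0nm/9\ge c\,m\min(A,B)/D$. If instead $\min(A,B)<D$, the minimum in \eqref{eq:C} is at most $2D\min(m,\eps^{-2})$, and we use \eqref{eq:l1}. With \eqref{eq:l2}, we obtain in all cases
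\[
N\ge c\,d^{-2q-4}\,\cC(s,\eps).
\]

\medskip\noindent\textbf{Step 4: large dimension.}
Let $d>\Lambda$ and $d'=\lceil\Lambda\rceil\ge2$. Take the instances above in dimension $d'$, and give the other coordinates the drift $-\lambda x$. This yields the last bound with $d'$ in place of $d$, also in the definition of $\cC$. In dimension $d'$ we have $\gamma_k\ge2-4(q+1)/d'$. Hence $u^{\gamma_k}\ge e^{-4(q+1)}u^2$ for $1\le u\le\eps^{-1}$, and passing from $d$ to $d'$ lowers $\cC$ by at most a constant factor.

Finally, for the gradient class with $d\ge2$, the entries read in Steps 1--3 also determine the values of the queried potentials. This proves the last assertion.
\end{proof}

\appendix

\section{Auxiliary proofs for the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
For small $h$ the map $x\mapsto x+ha(x)$ is a contraction, so $a$ has a unique zero. Dissipativity gives $K|x^*|^2\le\langle x^*,a(0)\rangle$.

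Start \eqref{eq:sde} at $x^*$, and put $m_p(t)=\E|(X_t-x^*)/\beta|^{2p}$ for integers $p\ge0$. It\^o's formula gives
\[
m_p'\le-2pK\,m_p+p(d+2p-2)\,m_{p-1},\qquad p\ge1 .
\]
By induction, $m_p(t)\le(2K)^{-p}\prod_{l=1}^p(d+2l-2)$. These are the moments of the squared norm under $\mathcal N(0,(2K)^{-1}I_d)$. Letting $t\to\infty$ and summing the exponential series gives both integral bounds.

For the last claim, drive both equations by the same Brownian motion from the same initial point with law $\pi$. Then $y(t)=\E|X_t-X_t^\circ|^2$ satisfies $y'\le-2K^\circ y+2\|a-a^\circ\|_{L^2(\pi)}\sqrt y$ and $y(0)=0$. Hence $\sqrt y\le\|a-a^\circ\|_{L^2(\pi)}/K^\circ$, and we let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:locate}]
Let $\Pi_0$ be the projection onto the ball of radius $M/K$, which contains $x^*$. Starting from $x_0=0$, iterate $x_{j+1}=\Pi_0(x_j+KL^{-2}\widehat a_j)$, where $\widehat a_j$ estimates $a(x_j)$. Then
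\[
|x_{j+1}-x^*|\le(1-K^2/L^2)^{1/2}|x_j-x^*|+KL^{-2}|\widehat a_j-a(x_j)| .
\]
So $C\Lambda$ steps suffice if $|\widehat a_j-a(x_j)|\le c\eps$ at every step. If $m\le\eps^{-2}$, use the full drift, at cost at most $2m$ per step. Otherwise average $P\eps^{-2}$ independent uniformly chosen terms, at cost at most $s+P\eps^{-2}$ per step. The terms are bounded by $C$ on the ball. Hoeffding's inequality and a union bound over the coordinates and the steps give failure probability at most $\eps^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
Put $p=\lceil k\rceil-1$ and $\rho=\min(R,3Rn^{-1/d})$. By the volume bound, $\cB$ has a $\rho$-net of at most $n$ points of $\cB$. For $z\in\cB$, let $y$ be a nearest point of the net and put $u=(z-y)/\rho$. Define $T_{n,k}$ by Newton's formula
\[
T_{n,k}g(z)=\sum_{|\nu|\le p}\ \prod_{l=1}^d\binom{u_l}{\nu_l}\,\Delta_\rho^\nu g(y),
\]
where $\Delta_\rho^\nu$ is the forward difference with step $\rho$. The nodes are the points $y+\rho\nu$. They lie in $\cB'$, and there are at most $(d+1)^pn$ of them. Since $|u_l|\le1$, each binomial coefficient has modulus at most $1$. The moduli of the weights therefore sum to at most $(2d+2)^p$.

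The rule reproduces polynomials of degree $p$. At $z$ and at the nodes attached to $y$, the Taylor polynomial of $g$ of degree $p$ about $y$ differs from $g$ by at most $Cd^{p/2}[g]_k\rho^k$. This gives the error bound. The same construction on $\cB'$ gives $T'_{n,k}$.
\end{proof}

\section{Auxiliary proofs for the lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:bumps}]
We work in the variable $z=x/\beta$. The noise level is then $1$, and the average drift is $-\lambda z+\sum_j\bar t_j\psi_j(z)$. For $\bar t=0$, the invariant measure is $\mu=\mathcal N(0,(2\lambda)^{-1}I_d)$.

\emph{Cells.} Choose integers $l_1,\dots,l_d\in\{\lfloor n_0^{1/d}\rfloor,\lfloor n_0^{1/d}\rfloor+1\}$ with product $n\in(n_0/2,n_0]$. This is possible because raising one factor at most doubles the product. For the first coordinate, divide $[1,\infty)$ into $l_1$ intervals of equal mass under the marginal of $\mu$. For the coordinate $i\ge2$, divide $\R$ into $l_i$ such intervals. The products of these intervals are $n$ cells of equal mass, and this mass is at least $c/n$.

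Put $w=c_1d^{-1}n_0^{-1/d}$ with a small constant $c_1\le1$. The \emph{core} $Q_j$ of the $j$-th cell consists of its points at distance at least $2w$ from its boundary. The marginal density is bounded and $l_i\le2n_0^{1/d}$. Hence passing to the core removes at most the fraction $1/(2d)$ of the mass in each coordinate, and $\mu(Q_j)\ge c/n$.

Let $\phi_j:\R^d\to[0,1]$ be a product of one-dimensional mollified indicators that is supported in the interior of the $j$-th cell and equals $1$ at the points of the cell at distance at least $w$ from its boundary. We can arrange that $|\partial^\nu\phi_j|\le Cw^{-|\nu|}$ for $|\nu|\le q+2$. For the gradient class with $d\ge2$, put $\psi_j=w\nabla\phi_j$. Otherwise put $\psi_j=\phi_je_1$, which is a gradient if $d=1$.

\emph{Property (i).} If all $|t_j|\le t$, then $g=\sum_jt_j\psi_j$ satisfies $|\partial^\nu g|\le C\sqrt d\,tw^{-|\nu|}$ for $|\nu|\le q+1$. It follows that $[g]_k\le Cd\,tw^{-k}$ for $1\le k\le q$. Put
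\[
\tau_k=c_2d^{-1}\beta^{k-1}w^k
\]
with a small constant $c_2$, so that $\tau_q\le\tau_r\le\tau_1$. The map $x\mapsto\beta g(x/\beta)$ has seminorm $\beta^{1-k}[g]_k$. Thus the perturbation in each $b_i$ has Lipschitz constant at most $(L-K)/2$, and it vanishes at the origin. This gives Assumption \ref{ass:1}, as well as the bound $L\le M$ on the seminorms of order $1$. For $k>1$ the linear part has seminorm zero, and the choice of $\tau_r$ and $\tau_q$ gives Assumption \ref{ass:2}.

\emph{Property (ii) for $\psi_j=\phi_je_1$.} Let $Z^0$, $Z$ and $Z'$ solve the equations with coefficients $0$, $\bar t$ and $\bar t+ue_j$ respectively, using the same Brownian motion and the same initial point with law $\mu$. The three processes differ only in their first coordinate, and $|Z'-Z^0|\le\tau_1/\lambda\le w$. Hence $\phi_j(Z'_t)=1$ whenever $Z^0_t\in Q_j$. The first coordinate $y$ of $Z'-Z$ satisfies
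\[
\dot y_t=-\Gamma_ty_t+u\,\phi_j(Z'_t),\qquad y_0=0,\qquad K\le\Gamma_t\le L,
\]
where $-\Gamma_t$ is a difference quotient of the first component of the drift. Therefore $\E y_t\ge u\,\mu(Q_j)(1-e^{-Lt})/L$. Letting $t\to\infty$ and returning to the variable $x$, we obtain (ii) with $\omega=c\beta/n$.

\emph{Property (ii) for $\psi_j=w\nabla\phi_j$.} The invariant measure $\mu_{\bar t}$ is proportional to $\exp(2w\sum_j\bar t_j\phi_j)\,\mu$, and the exponent has modulus at most $2c_2$. For small $c_2$ we thus have $\mu_{\bar t}\ge\mu/2$ and $|\mu_{\bar t}(z_1)|\le1/2$. Since $z_1\ge1$ on every cell,
\[
\frac{\partial}{\partial\bar t_j}\mu_{\bar t}(z_1)=2w\int\bigl(z_1-\mu_{\bar t}(z_1)\bigr)\phi_j\,\mathrm d\mu_{\bar t}\ge\frac w2\,\mu(Q_j).
\]
This gives (ii) with $\omega=c\beta w/n$.

In both cases, property (iii) follows by substituting the values of $w$, $\tau_k$ and $\omega$.
\end{proof}

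\begin{proof}[Proof of Lemma \ref{lem:info}]
Suppose that the coordinates of $\zeta$ are independent, but not necessarily uniform. The centred variables $\E[\Phi(\zeta)\mid\zeta_j]-\E\Phi(\zeta)$ are orthogonal projections of $\Phi(\zeta)$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:var}
\V(\Phi(\zeta))\ge\sum_j\V\bigl(\E[\Phi(\zeta)\mid\zeta_j]\bigr)\ge\Delta^2\sum_j\V(\zeta_j).
\end{equation}
In case (a), given the internal randomness of the estimator and the answers it has received, the unread coordinates are independent and uniform. Thus \eqref{eq:var} gives mean-square error at least $n\Delta^2/2$.

In case (b), put $l_0=\lfloor m^2/(4\kappa^2)\rfloor\le m/4$. Each column is exchangeable. We may therefore assume that the $l$-th new entry read in column $j$ is $\eta_{lj}$, without changing the joint law of $\zeta$ and the answers. Call a column \emph{heavy} if more than $l_0$ of its entries are read. Let $\mathcal G$ be generated by the internal randomness, the first $l_0$ entries of all the columns, the set of heavy columns, and all the entries of the heavy columns. The output is $\mathcal G$-measurable.

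The event that the heavy columns form a given set depends only on the internal randomness, the first $l_0$ entries of all the columns, and the columns in that set. Consequently, given $\mathcal G$, the $\zeta_j$ are independent. For a column that is not heavy, the conditional variance of $\zeta_j$ is
\[
V_j=\V(\zeta_j\mid\eta_{1j},\dots,\eta_{l_0j})\le1 .
\]

Let $P_+$ and $P_-$ be the laws of the first $l_0$ entries given $\zeta_j=1$ and $\zeta_j=-1$. After any $l<l_0$ entries, the two conditional probabilities that the next entry is $1$ lie in $[1/8,7/8]$. They differ by $\kappa/(m-l)\le4\kappa/(3m)$. Bounding each relative entropy by the $\chi^2$ divergence and using the chain rule, we get
\[
\mathrm{KL}(P_+\|P_-)\le17\,l_0\kappa^2/m^2\le5 .
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that $\sum\min(P_+,P_-)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$. Therefore
\[
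\E V_j=\sum\frac{2P_+P_-}{P_++P_-}\ge\sum\min(P_+,P_-)\ge\tfrac12e^{-5}.
\]
The expected number of heavy columns is at most $c_0nm^2/(\kappa^2(l_0+1))\le4c_0n$. Applying \eqref{eq:var} conditionally on $\mathcal G$, we find that the mean-square error is at least $(\frac12e^{-5}-4c_0)\,n\Delta^2$. The choice $c_0=e^{-5}/10$ completes the proof.
\end{proof}

\end{document}
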